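\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GF}{\mathcal{G}_F}
\newcommand{\GS}{\mathcal{G}_S}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\YY}{\mathbb{Y}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\bM}{\overline{M}}
\newcommand{\bT}{\overline{\Theta}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\fm}{\mathfrak{m}}
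\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\var}{\text{-var}}

\title{Which Observation Paths Average? Pathwise Convergence of the Multiple Timescale Filter with Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask along which individual observation paths the filter of a slow-fast diffusion converges to the averaged filter.
The observation noise may be correlated with the slow noise.
The coefficients are smooth with bounded derivatives, and the fast process is elliptic and either periodic or exponentially recurrent.
For a scalar path of H\"older exponent above $1/3$, convergence holds for all such models if and only if the path has Russo--Vallois quadratic variation $t$.
For vector observations, the analogous condition on the rough path is necessary, and it is sufficient under an additional bound on small-scale areas.
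The proof rests on a deterministic error estimate, which has two further consequences.
The robust filters converge almost surely along the whole family $\eps \to 0$, uniformly on bounded time intervals, at every order below one.
The full filter, run on linearly interpolated data of vanishing mesh $\Delta$, is asymptotically correct for all such models if and only if $\Delta = o(\eps^2)$.
\end{abstract}

\section{Introduction}

This paper studies the averaging of a nonlinear filter one observation path at a time.
The signal and the observation are
\begin{equation}\label{eq:model}
\begin{aligned}
dX^\eps_t &= b(X^\eps_t,Z^\eps_t)\,dt+\sigma(X^\eps_t,Z^\eps_t)\,dW_t,\\
dZ^\eps_t &= \eps^{-2}f(X^\eps_t,Z^\eps_t)\,dt+\eps^{-1}g(X^\eps_t,Z^\eps_t)\,dV_t,\\
dY^\eps_t &= h(X^\eps_t,Z^\eps_t)\,dt+\alpha\,dW_t+\gamma\,dU_t,\qquad Y^\eps_0=0\in\R^d,
\end{aligned}
\end{equation}
with independent Brownian motions $W,V,U$.
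Let $\pi^{\eps,x}_t$ be the law of the slow variable $X^\eps_t$ given the observations up to time $t$.
Beeson, Namachchivaya and Perkowski \cite{BNP20} showed that, on smooth test functions and in every $L^p$, it lies within $O(\eps)$ of an averaged filter $\pi^0_t$ that does not involve the fast variable.
They deduce almost sure convergence along suitably chosen sequences $\eps_n$.

In practice a filter is run on a single record.
Both filters are continuous functions of that record, once it is enhanced to a rough path $\by$ \cite{CDFO13}.
It therefore makes sense to ask \emph{for which $\by$ we have $\pi^{\eps,x}[\by]\to\pi^0[\by]$}.
Moment bounds cannot answer this, since each path has probability zero.

A simple case of our result shows what can go wrong.
Let all dimensions be one, let $Z^\eps$ be a Brownian motion on the circle, and take $b=h=0$, $\sigma=\sqrt2\cos z$ and $X^\eps_0=0$.
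The averaged filter ignores the data and equals $N(0,t)$.
At a path $y$ with H\"older exponent above $1/3$ and continuously differentiable quadratic variation $[y]$, the full filter converges instead to
\begin{equation}\label{eq:example}
N\big(0,\ (1-\alpha^2)\,t+\alpha^2[y]_t\big).
\end{equation}
The roughness of the record has turned into posterior variance.
If $\alpha=1$ and the record has been smoothed, the full filter becomes certain that the slow process has not moved.

Averaging of filters has been studied by dual expansions for periodic coefficients \cite{BB86,Ich04} and by weak convergence methods \cite{Kus90}.
The rate $\eps$ is due to \cite{INPY13} for independent noises, and \cite{BNP20} extends it to Eq.~\eqref{eq:model}.
Correlated models with jumps or an intermediate timescale are treated in \cite{Qia23,BNP22}.
All of these works average over the observation.

Pathwise filtering goes back to Clark \cite{Cla78}.
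The correlated vector case was settled in \cite{CDFO13}, and \cite{BFLZ25} develops a general theory of rough filtering equations.
These results concern a fixed model, and give no uniformity in $\eps$.
The effect of multiscale data on a reduced estimator is studied in \cite{PS07,CNNR21}.
Our sampling result goes the other way: it is the full filter that is misled by coarse data.

Outside filtering, the closest work is that of Hairer and Li on slow processes driven by fractional Brownian motion.
For Hurst index above $1/2$ the dispersion coefficient itself is averaged \cite{HL20}.
Below $1/2$, and after rescaling, its fluctuations generate a diffusion \cite{HL22}.
The latter limit is in law and has no feedback into the fast process.
Almost sure averaging for rough equations is studied in \cite{PHSX23}, and almost sure averaging along a continuous parameter can fail for deterministic fast dynamics \cite[Section 7]{KKM15}.
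We know of no earlier necessary and sufficient condition on a deterministic observation path.

\begin{theorem*}[Main Result]
Consider models that satisfy assumption {\rm(H)} of Section~\ref{sec:problem}: smooth bounded coefficients, and an elliptic fast process that is periodic or exponentially recurrent.
Convergence is meant on test functions in $C_b^\infty(\R^m)$, uniformly on $[0,T]$.
\begin{enumerate}[\rm(i)]
\item Let $d=1$ and let $y$ be H\"older continuous with exponent above $1/3$.
Then $\pi^{\eps,x}[y]\to\pi^0[y]$ for every model if and only if
\[
\lim_{u\downarrow0}\frac1u\int_0^t(y_{s+u}-y_s)^2\,ds=t\qquad\text{for all }t\in[0,T].
\]
Convergence for one explicit model already implies convergence for all of them.
\item For any $d$, the robust versions of the filters satisfy $\pi^{\eps,x}-\pi^0=O(\eps^\lambda)$ almost surely, for every $\lambda<1$, as the real parameter $\eps$ tends to zero.
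\item For any $d$, run the full filter on the linear interpolation of $Y^\eps$ with uniform mesh $\Delta(\eps)\to0$.
Its difference from $\pi^{\eps,x}$ vanishes in probability for every model if and only if $\Delta(\eps)=o(\eps^2)$.
\end{enumerate}
\end{theorem*}

The limit in (i) is the quadratic variation of Russo and Vallois \cite{RV95}.
Section~\ref{sec:problem} gives the full statements, including the vector version of (i) and the limits that appear when averaging fails.
Section~\ref{sec:dual} introduces the dual process and correctors that depend on the observation path.
Section~\ref{sec:prelim} contains estimates on time intervals of length $\eps^2$.
Section~\ref{sec:main} assembles them into a deterministic error bound, proves the converse by a Tauberian argument, and applies the bound to continuous and interpolated observations.

\section{Problem Statement}\label{sec:problem}

Fix $T>0$ and let $\eps\in(0,1]$.
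The slow variable lives in $\R^m$, and the fast variable lives in $\mathbb{T}^n=(\R/2\pi\mathbb{Z})^n$ or in $\R^n$.
The initial state is independent of $(W,V,U)$, and its law $\nu$ does not depend on $\eps$.
A \emph{model} is a choice of data in Eq.~\eqref{eq:model} that satisfies the following assumption.

\medskip\noindent\textbf{(H)}
The functions $b,\sigma,f,g,h$ belong to $C^\infty_b$, the matrix $gg^*$ is uniformly positive definite, and $\alpha\alpha^*+\gamma\gamma^*=I$.
If the fast variable lives in $\R^n$, then for some $c,R>0$,
\[
\sup_x\langle f(x,z),z\rangle\le-c|z|\quad\text{for }|z|\ge R,\qquad\int e^{c|z|}\,\nu(dx,dz)<\infty .
\]

Thus $B=\alpha W+\gamma U$ is a standard Brownian motion.
We allow $\sigma$ and $\gamma$ to be degenerate.
Repeated indices are summed, and we set
\[
\GS=b\cdot\nabla_x+\tfrac12\sigma\sigma^*:\nabla_x^2,\qquad
\GF=f\cdot\nabla_z+\tfrac12gg^*:\nabla_z^2,\qquad
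M_i\phi=h_i\phi+(\alpha\sigma^*\nabla_x\phi)_i .
\]
Let $T^F_r$ be the semigroup of $\GF$, with $x$ frozen, and let $\mu_\infty(dz;x)$ be its invariant law.
Put
\[
P\phi(x)=\int\phi(x,z)\,\mu_\infty(dz;x),\qquad S_r=T^F_r-P .
\]
We call a function of $x$ alone \emph{slow}.
On slow functions we define
\begin{equation}\label{eq:K}
\bM_i=PM_i,\qquad K_{ij}(r)=PM_iS_rM_j,\qquad\text{so that}\qquad K_{ij}(0)=PM_iM_j-\bM_i\bM_j .
\end{equation}
The operator $K_{ij}(r)$ has order two.
Its principal part, as a quadratic form in $p\in\R^m$, is the stationary covariance of $(\alpha\sigma^*p)_i$ at time $0$ and $(\alpha\sigma^*p)_j$ at time $r$ along the frozen fast process.

\subsection{The Filters as Functions of the Observation Path}

For a path $F$ we write $F_{st}=F_t-F_s$.
Fix $\kappa\in(1/3,1/2)$.
Let $\mathscr{C}^\kappa$ be the set of weakly geometric $\kappa$-H\"older rough paths $\by=(y,\YY)$ on $[0,T]$ with $y_0=0$.
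This means that
\[
\YY_{st}=\YY_{su}+\YY_{ut}+y_{su}\otimes y_{ut},\qquad
\operatorname{Sym}\YY_{st}=\tfrac12\,y_{st}\otimes y_{st},\qquad
\|\by\|_\kappa=\sup_{s<t}\frac{|y_{st}|+|\YY_{st}|^{1/2}}{|t-s|^\kappa}<\infty .
\]
A Lipschitz path is lifted by $\YY^{ij}_{st}=\int_s^ty^i_{sr}\,dy^j_r$.
When $d=1$ the lift carries no extra information.
Paths are frozen after time $T$.
Each $\by\in\mathscr{C}^\kappa$ is a uniform limit of lifts of smooth paths with norms at most $C\|\by\|_\kappa$ \cite[Proposition 2.8]{FH20}.
Continuity in $\by$ always refers to uniform convergence on bounded subsets of $\mathscr{C}^\kappa$.

In Stratonovich form, with a Lipschitz path $y$ in place of $Y^\eps$, the Zakai equation reads
\begin{equation}\label{eq:zakai}
\frac{d}{dt}\rho^\eps_t(\phi)=\rho^\eps_t\big(\eps^{-2}\GF\phi+\cA\phi+\dot y^i_tM_i\phi\big),\qquad
\rho^\eps_0=\nu,\qquad \cA=\GS-\tfrac12M_iM_i .
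\end{equation}
The diffusion matrix of $\cA$ is $\sigma(I-\alpha^*\alpha)\sigma^*\succeq0$, so the Feynman--Kac formula gives a positive solution $\rho^\eps[y]$.
By \cite[Theorems 6 and 7, and their proofs]{CDFO13}, $y\mapsto\rho^\eps_t[y](\phi)$ extends continuously to rough paths for bounded Lipschitz $\phi$, and its value at the Stratonovich lift of $Y^\eps$ is a version of the unnormalized filter.
The initial law has compact support in that reference.
The general case follows by linearity, since the transformation in Lemma~\ref{lem:dual}, applied for fixed $\eps$, bounds the mass uniformly in the starting point.
We write $\pi^{\eps,x}_t[\by]$ for the normalized $x$-marginal.

We need a family of reduced filters.
Call $(\cB_t)_{t\le T}$ \emph{admissible} if it is a path of second order differential operators on $\R^m$ with nonnegative principal part, whose coefficients are continuous in $t$ with values in every $C^k_b$.
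Let $\rho^\cB[y]$ start from the $x$-marginal of $\nu$ and solve
\begin{equation}\label{eq:reduced}
\frac{d}{dt}\rho^\cB_t(\varphi)=\rho^\cB_t\big(\cL_t\varphi+\dot y^i_t\bM_i\varphi\big),\qquad\cL_t=P\cA+\cB_t .
\end{equation}
It also extends continuously to $\mathscr{C}^\kappa$ (Lemma~\ref{lem:dual}), and $\pi^\cB[\by]$ denotes its normalization.

If $\Gamma\in C^1([0,T];\R^{d\times d})$ has $\Gamma_0=0$ and $\operatorname{Sym}\dot\Gamma\succeq0$, then $\cB_t=K_{ij}(0)\dot\Gamma^{ij}_t$ is admissible.
We write $\pi^\Gamma$ for the corresponding filter.
For $\Gamma_t=tI/2$, Eq.~\eqref{eq:K} gives $\cL=P\GS-\frac12\bM_i\bM_i$.
Eq.~\eqref{eq:reduced} is then the Stratonovich form of the averaged Zakai equation of \cite{BNP20}, so that $\pi^{tI/2}=\pi^0$.

\subsection{Notation and Main Theorems}

On the torus let $\w=1$.
On $\R^n$ let $\w(z)=\exp\big(a(\sqrt{1+|z|^2}-1)\big)$, with $a>0$ so small that
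\begin{equation}\label{eq:lyap}
\nu(\w)<\infty,\qquad\GF\w\le C-c\,\w
\end{equation}
for some $C,c>0$.
Let $\cC^k$ be the space of $C^k$ functions with finite norm $|\phi|_k=\max_{|\beta|\le k}\sup|D^\beta\phi|/\w$, and let $\cC^\infty=\bigcap_k\cC^k$.
For slow functions $|\cdot|_k$ is the usual $C^k_b$ norm.
We write $\|\cdot\|_{q\var}$ for the $q$-variation on $[0,T]$.
Constants hidden in $\lesssim$ may depend on the model, $T$, $\cB$, the exponents, the orders of differentiation, and an upper bound $N$ for $\|\by\|_\kappa$.
They never depend on $\eps$ or on the smoothness of $y$.

The decisive quantity is the second level of the rough path, averaged at a small lag $u$:
\begin{equation}\label{eq:Gamma}
\Gamma^u_t=\Gamma^u_t(\by)=\frac1u\int_0^t\YY_{s,s+u}\,ds .
\end{equation}
Its symmetric part is half of the approximate quadratic variation.
Its antisymmetric part is an average of areas, on which we sometimes impose the condition
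\begin{equation}\tag{A}\label{eq:A}
\sup_{0<u\le1}\|\operatorname{Anti}\Gamma^u\|_{q_0\var}<\infty\quad\text{for some }1\le q_0<\frac1{1-\kappa}.
\end{equation}
This condition is empty when $d=1$.

\begin{theorem}\label{thm:path}
Let $\by\in\mathscr{C}^\kappa$, and let $\Gamma\in C^1([0,T];\R^{d\times d})$ satisfy $\Gamma_0=0$ and $\operatorname{Sym}\dot\Gamma\succeq0$.
Consider the following statements.
\begin{enumerate}[\rm(a)]
\item For every model and every $\varphi\in C_b^\infty(\R^m)$,
$\ \sup_{t\le T}|\pi^{\eps,x}_t[\by](\varphi)-\pi^\Gamma_t[\by](\varphi)|\to0$ as $\eps\to0$.
\item The same holds for the $d^2$ test models of Section~\ref{sec:necessity}.
\item $\Gamma^u(\by)\to\Gamma$ uniformly on $[0,T]$ as $u\downarrow0$.
\end{enumerate}
Then {\rm(a)} $\Rightarrow$ {\rm(b)} $\Leftrightarrow$ {\rm(c)}.
If $d=1$, or more generally if \eqref{eq:A} holds, the three statements are equivalent.
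\end{theorem}

\begin{proof}
That (a) implies (b) is trivial.
Lemmas~\ref{lem:test} and~\ref{lem:tauber} show that (b) and (c) are equivalent.
The remaining implication is Lemma~\ref{lem:sufficient}.
\end{proof}

Part (i) of the main result is the case $d=1$, $\Gamma_t=t/2$.
There $\Gamma^u$ is increasing in $t$, so pointwise and uniform convergence agree.

A statement about all $\eps$ at once requires a choice of versions, and we use the robust ones.
Let $\mathbf{B}=(B,\BB)$ be the Stratonovich lift of $B$.
For a Lipschitz path $\ell$, let $\mathbf{B}+\ell$ be the lift of $B+\ell$ whose additional integrals are Riemann--Stieltjes integrals.
Then $\mathbf{Y}^\eps=\mathbf{B}+\int_0^\cdot h(X^\eps_s,Z^\eps_s)\,ds$ is a version of the Stratonovich lift of $Y^\eps$.

\begin{theorem}\label{thm:as}
There is an event of probability one, defined in terms of $B$ alone, on which the following holds.
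For every model and every $\lambda<1$ there are $k=k(\lambda)$ and a finite random constant $C$ such that
\[
\sup_{t\le T}\big|\pi^{\eps,x}_t[\mathbf{Y}^\eps](\varphi)-\pi^0_t[\mathbf{Y}^\eps](\varphi)\big|\le C\eps^\lambda|\varphi|_k
\qquad\text{for all }\eps\in(0,1],\ \varphi\in C_b^\infty(\R^m).
\]
\end{theorem}

\begin{theorem}\label{thm:sample}
Assume {\rm(H)}.
Let $Y^{\eps,\Delta}$ be the linear interpolation of $Y^\eps$ on the grid $\Delta\mathbb{N}_0$, where $T/\Delta\in\mathbb{N}$, $\Delta=\Delta(\eps)\to0$ and $\Delta/\eps^2\to\tau\in[0,\infty]$.
Put
\[
\cB^\tau=\int_0^1(1-s)K_{ii}(\tau s)\,ds\quad\text{for }\tau<\infty,\qquad\cB^\infty=0 .
\]
Then $\cB^\tau$ is admissible, and for every $\varphi\in C_b^\infty(\R^m)$,
\[
\sup_{t\le T}\big|\pi^{\eps,x}_t[Y^{\eps,\Delta}](\varphi)-\pi^{\cB^\tau}_t[\mathbf{Y}^\eps](\varphi)\big|\to0\quad\text{in probability}.
\]
The filter $\pi^{\cB^\tau}$ equals $\pi^0$ for every model if and only if $\tau=0$.
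\end{theorem}

These two theorems are proved in Sections~\ref{sec:as} and~\ref{sec:sample}.

\begin{remark}
Assumption (H) asks for more smoothness and stronger recurrence than \cite{BNP20}, but drops the condition $\gamma\gamma^*\succ0$.
We do not treat weaker recurrence or the endpoint $\lambda=1$, and we do not decide whether \eqref{eq:A} can be omitted when $d\ge2$.
The combination of (c) and \eqref{eq:A} is similar in spirit to the Riemann sum condition of \cite{PP16}.
\end{remark}

\begin{remark}
In the example of the introduction, $\bM=0$, $P\cA=\frac12(1-\alpha^2)\partial_x^2$ and $K(0)=\alpha^2\partial_x^2$.
With $[y]=2\Gamma$ this gives Eq.~\eqref{eq:example}.
The effect is also present without correlation.
For the same fast process, $b=\sigma=0$ and $h=\sqrt2\cos z\sin x$, the limit is the prior reweighted by $\exp\big(\frac12([y]_t-t)\sin^2x\big)$.
\end{remark}

\begin{remark}
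Theorem~\ref{thm:sample} concerns the continuous time filter fed with interpolated data, and not the conditional law given the samples.
Its proof also shows that $\pi^0[Y^{\eps,\Delta}]-\pi^0[\mathbf{Y}^\eps]\to0$ in probability whenever $\Delta\to0$.
So the averaged filter remains asymptotically correct at meshes for which the full filter can fail.
The operator $\cB^\tau$ is of Green--Kubo type; compare \cite[Eq.~(1.10)]{HL22}.
\end{remark}

\section{Dual Process and Path-Dependent Correctors}\label{sec:dual}

In this section and the next, $y$ is smooth on $[0,T]$ and $\|\by\|_\kappa\le N$.
We write $\rho=\rho^\eps[y]$ and
\[
\delta=\eps^2,\qquad\eta=\delta^\kappa,\qquad\zeta=\eta^3/\delta=\eps^{6\kappa-2},\qquad\fm=\sup_{t\le T}\rho_t(\w).
\]
Note that $\delta\le\eta^2$ and $\eta\le\zeta\le1$.
The coefficients of Eq.~\eqref{eq:zakai} are bounded, so $\fm$ is finite and the equation holds for all $\phi\in\cC^2$.
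A bound on $\fm$ that is uniform in $\eps$ will be part of the main analysis.

\subsection{The Dual Process}

As in \cite{Par80,INPY13,BNP20}, we pair the forward equation with a backward one.
For $t\le T$ and $\varphi\in C^\infty_b(\R^m)$, the dual process $v=v^{t,\varphi}$ of the reduced filter solves
\begin{equation}\label{eq:dual}
-\dot v_s=\cL_sv_s+\dot y^i_s\bM_iv_s\quad(s\le t),\qquad v_t=\varphi .
\end{equation}
Then $\rho^\cB_s(v_s)$ is constant in $s$, and hence $\rho^\cB_t(\varphi)=\nu(v_0)$.
Our task is to show that $\rho_s(v_s)$ is nearly constant as well.

\subsection{Expansion of the Test Function}

Let $\cD_j$ be the space of operators $\sum_{|\beta|\le j}c_\beta(x,z)D_x^\beta$, with $c_\beta\in\cC^\infty$, acting on slow functions.
It carries the norms $\max_\beta|c_\beta|_k$, and a bound in $\cD_j$ means a bound in each of these norms.
The maps $P$, $S_r$ and $\GF$ commute with multiplication by slow functions, so they act on $\cD_j$ through the coefficients.
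Define $\cN_i:\cD_j\to\cD_{j+1}$ by
\[
\cN_iF=M_iF-F\bM_i .
\]
We use four correctors,
\begin{align*}
\Psi_t&=\int_t^\infty S_{(u-t)/\delta}M_j\,dy^j_u,&
\Upsilon_t&=\int_t^\infty S_{(u-t)/\delta}\,\cN_i\Psi_u\,dy^i_u,\\
\Omega_t&=-\int_0^\infty K'_{ij}(r)\,\YY^{ij}_{t,t+r\delta}\,dr,&
\chi&=\int_0^\infty S_r\cA\,dr .
\end{align*}
The integrals converge by Lemma~\ref{lem:semigroup}.
We have $\Psi_t\in\cD_1$, and the other three lie in $\cD_2$.
The terms $\Psi$ and $\delta\chi$ are pathwise analogues of the corrector of \cite{BNP20}.
The terms $\Upsilon$ and $\Omega$ do the work that It\^o calculus does there.
Set
\begin{equation}\label{eq:Lambda}
\Sigma_t=\Upsilon_t+\Omega_t+\delta\chi,\qquad\Phi_t=1+\Psi_t+\Sigma_t,\qquad
\Lambda_t=\int_0^\infty K''_{ij}(r)\,r\,(\Gamma^{r\delta}_t)^{ij}\,dr .
\end{equation}

\begin{lemma}\label{lem:identity}
For every continuously differentiable path $v$ in $C_b^\infty(\R^m)$,
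\[
\frac{d}{dt}\rho_t(\Phi_tv_t)=\rho_t\Big((P\cA+\dot\Lambda_t)v_t+\cA(\Phi_t-1)v_t+\Phi_t\big(\dot v_t+\dot y^i_t\bM_iv_t\big)\Big)+\dot y^i_t\,\rho_t\big((\cN_i\Sigma_t)v_t\big).
\]
\end{lemma}

\begin{proof}
We have $\partial_rS_r=\GF S_r$, $S_0=1-P$, $S_0M_i=\cN_i1$ and $P\Psi=0$.
Differentiating the definitions therefore gives
\begin{equation}\label{eq:PsiUps}
\dot\Psi+\delta^{-1}\GF\Psi=-\dot y^i\cN_i1,\qquad
\dot\Upsilon+\delta^{-1}\GF\Upsilon=-\dot y^i\cN_i\Psi+\dot y^iPM_i\Psi .
\end{equation}
Also $\GF\chi=P\cA-\cA$ and $\GF\Omega=0$.
Integration by parts gives
\begin{equation}\label{eq:Psiparts}
\Psi_t=-\int_0^\infty\GF S_rM_j\;y^j_{t,t+r\delta}\,dr,\qquad\text{so}\qquad
PM_i\Psi_t=-\int_0^\infty K'_{ij}(r)\,y^j_{t,t+r\delta}\,dr .
\end{equation}
Next, $\partial_t\YY^{ij}_{t,t+r\delta}=-\dot y^i_t\,y^j_{t,t+r\delta}+\delta^{-1}\partial_r\YY^{ij}_{t,t+r\delta}$.
We insert this in $\dot\Omega$ and integrate by parts in $r$, which yields
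\begin{equation}\label{eq:Omega}
\dot\Omega_t=\dot\Lambda_t-\dot y^i_tPM_i\Psi_t,\qquad
\dot\Lambda_t=\frac1\delta\int_0^\infty K''_{ij}(r)\,\YY^{ij}_{t,t+r\delta}\,dr .
\end{equation}
The sum of these relations is
$\dot\Phi+\delta^{-1}\GF\Phi=P\cA-\cA+\dot\Lambda-\dot y^i\cN_i(1+\Psi)$.
The lemma follows from Eq.~\eqref{eq:zakai}, the product rule, and $M_i\Phi=\cN_i\Phi+\Phi\bM_i$.
\end{proof}

\section{Preliminary Estimates}\label{sec:prelim}

\subsection{Estimates with the Fast Semigroup}

\begin{lemma}\label{lem:semigroup}
There is $c>0$ such that for each $k$ there is $k'$ with $|S_r\phi|_k\lesssim e^{-cr}|\phi|_{k'}$ for all $r\ge0$ and $\phi\in\cC^\infty$.
In particular $K$, $K'$ and $K''$ are $O(e^{-cr})$ in $\cD_2$, and $\int_0^\infty rK''(r)\,dr=K(0)$.
\end{lemma}

\begin{proof}
Freeze $x$, and let $\|\cdot\|_j$ be the weighted $C^j$ norm in $z$ alone.
All bounds below are uniform in $x$.
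By uniform ellipticity, the transition density at time one is bounded below on compact sets.
With Eq.~\eqref{eq:lyap}, Harris' theorem \cite{HM11} gives $\|S_r\psi\|_0\lesssim e^{-c_0r}\|\psi\|_0$ for some $c_0>0$.
Differentiation of the stochastic flow shows that $T^F_r$ is bounded for $\|\cdot\|_j$ and for $|\cdot|_j$, on bounded time intervals.
Interior parabolic estimates give $\|T^F_1\psi\|_j\lesssim\|\psi\|_0$.
Together these imply
\[
\|\nabla_zT^F_r\psi\|_j\lesssim e^{-c_0r}\|\psi\|_{j+1}\qquad(r\ge0).
\]
Let $u^\beta_r=D_x^\beta T^F_r\phi$.
Then $(\partial_r-\GF)u^\beta$ is a combination, with $C_b^\infty$ coefficients, of $\nabla_zu^{\beta'}$ and $\nabla_z^2u^{\beta'}$ for $|\beta'|<|\beta|$.
Fix $c<c_0$.
Duhamel's formula and induction on $|\beta|$ give $\|\nabla_zu^\beta_r\|_j\lesssim e^{-cr}|\phi|_{k'}$, with $k'$ depending on $\beta$ and $j$.
Every term of $\GF$ contains a $z$-derivative, so $|\partial_rT^F_r\phi|_k\lesssim e^{-cr}|\phi|_{k'}$ for a suitable $k'$.
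We conclude by integrating from $r$ to infinity.
\end{proof}

\subsection{Estimates on Flows and the Dual Process}

For fixed $z$, let $\partial_t\mathsf{x}_{st}=\sigma(\mathsf{x}_{st},z)\alpha^*\dot y_t$ and $\partial_tI_{st}=\langle h(\mathsf{x}_{st},z),\dot y_t\rangle$, with $\mathsf{x}_{ss}=x$ and $I_{ss}=0$.
Define $\Theta_{st}\phi(x,z)=e^{I_{st}}\phi(\mathsf{x}_{st},z)$.
Then
\[
\partial_t\Theta_{st}=\dot y^i_t\,\Theta_{st}M_i,\qquad\partial_s\Theta_{st}=-\dot y^i_s\,M_i\Theta_{st},\qquad\Theta_{st}^{-1}=\Theta_{ts}.
\]
Let $\bT_{st}$ be the corresponding operators for $\bM_i$.

\begin{lemma}\label{lem:flow}
For every $k$ and all $s,t\in[0,T]$, we have $|\Theta_{st}\phi|_k\lesssim|\phi|_k$ and
\[
|\Theta_{st}\phi-\phi|_k\lesssim|t-s|^\kappa|\phi|_{k+1},\qquad
|\Theta_{st}\phi-\phi-y^i_{st}M_i\phi|_k\lesssim|t-s|^{2\kappa}|\phi|_{k+2}.
\]
The same bounds hold for $\bT$ and $\bM$.
\end{lemma}

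\begin{proof}
For $C^\infty_b$ vector fields, the displacement of the flow, that of its inverse, and all their spatial derivatives are bounded in terms of $N$ \cite[Proposition 11.11]{FV10}.
The flow and its derivatives up to order $k$ jointly solve an equation driven by $y$.
By those bounds, its vector fields may be cut off so as to lie in $C^\infty_b$.
The Euler estimate for rough equations \cite[Chapter 10]{FV10} then shows that $\mathsf{x}_{st}-x-\sigma\alpha^*y_{st}$ and $I_{st}-\langle h,y_{st}\rangle$ are $O(|t-s|^{2\kappa})$ in $C^k_b$.
Now apply Taylor's formula.
The weight plays no role, because the flow does not move $z$.
\end{proof}

\begin{lemma}\label{lem:dual}
Eq.~\eqref{eq:dual} has a smooth solution, and for $s\le u\le t$ and every $k$,
\[
|v_s|_k\lesssim|\varphi|_k,\qquad|v_{su}|_k\lesssim|u-s|^\kappa|\varphi|_{k+2},\qquad
|v_{su}+y^i_{su}\bM_iv_s|_k\lesssim|u-s|^{2\kappa}|\varphi|_{k+3}.
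\]
Moreover $\rho^\cB_t(1)\gtrsim1$, and $\rho^\cB_t[\by](\varphi)$ extends to $\mathscr{C}^\kappa$ as a jointly continuous function of $(t,\by)$.
\end{lemma}

\begin{proof}
We use the flow transformation, as in \cite{CDFO13}.
For $\tilde v_s=\bT_{0s}v_s$, Eq.~\eqref{eq:dual} becomes
\[
-\partial_s\tilde v_s=\bT_{0s}\cL_s\bT_{s0}\,\tilde v_s .
\]
This is a degenerate parabolic equation.
Its coefficients are continuous in time and bounded in every $C^k_b$ in terms of $N$.
By Oleinik's theorem \cite[Section 3.2]{SV79}, such an equation has a smooth solution with $|\tilde v_s|_k\lesssim|\tilde v_t|_k$.
No smooth square root of the diffusion matrix is needed.
This gives the first bound.
The other two follow from Lemma~\ref{lem:flow} and
\[
v_s=\bT_{su}v_u+\int_s^u\bT_{sr}\cL_rv_r\,dr .
\]
For $\varphi=1$ the maximum principle gives $v_0\gtrsim1$.
Finally, the flow and its derivatives extend continuously to rough paths \cite[Chapter 11]{FV10}.
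So do the coefficients and the terminal value of the transformed equation, and hence, by the maximum principle, so does $\nu(\tilde v_0)=\rho^\cB_t(\varphi)$.
\end{proof}

\subsection{Estimates on the Fast Timescale}

We use the controlled paths of Gubinelli \cite{Gub04}, scaled to intervals of length $\delta$.
For a Lipschitz path $F$ in a Banach space, let $\|F\|_\delta$ be the infimum of the numbers $A$ for which there are paths $F^{(1)},\dots,F^{(d)}$ such that, whenever $0\le t-s\le\delta$,
\[
|F_s|\le A,\quad|F^{(i)}_s|\le\frac{A}{\eta},\quad|F^{(i)}_{st}|\le\frac{A|t-s|^\kappa}{\eta^2},\quad
|F_{st}-F^{(i)}_sy^i_{st}|\le\frac{A|t-s|^{2\kappa}}{\eta^2}.
\]
We will use repeatedly that $|t-s|/\delta\le|t-s|^{2\kappa}/\eta^2$ on such intervals.

\begin{lemma}\label{lem:calculus}
\begin{enumerate}[\rm(i)]
\item For a bounded bilinear product, $\|FG\|_\delta\lesssim\|F\|_\delta\|G\|_\delta$.
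\item If $0\le t-s\le\delta$, then $|\int_s^tF\,dy^j|\lesssim\eta\|F\|_\delta$.
\item If $\dot F=a+G_i\dot y^i$, then $\|F\|_\delta\lesssim\sup|F|+\delta\sup|a|+\eta\max_i\|G_i\|_\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $(FG)^{(i)}=F^{(i)}G+FG^{(i)}$, and note that $|F_{st}|\lesssim\|F\|_\delta|t-s|^\kappa/\eta$.
The estimate for the rough integral \cite[Theorem 4.10]{FH20} states that
\[
\Big|\int_s^tF\,dy^j-F_sy^j_{st}-F^{(i)}_s\YY^{ij}_{st}\Big|\lesssim\|F\|_\delta\,\eta^{-2}|t-s|^{3\kappa}.
\]
Hence $|\int_s^tF\,dy^j-F_sy^j_{st}|\lesssim\|F\|_\delta\,\eta^{-1}|t-s|^{2\kappa}$, which gives (ii).
Applied to $G_i$, the same bound gives (iii) with $F^{(i)}=G_i$.
\end{proof}

\begin{lemma}\label{lem:local}
As a path in the dual space of $\cC^3$, $\rho$ satisfies $\|\rho\|_\delta\lesssim\fm$.
For slow $\varphi$ and $0\le t-s\le\delta$,
\begin{equation}\label{eq:short}
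|\rho_{st}(\varphi)|\lesssim\fm\,|t-s|^\kappa|\varphi|_3 .
\end{equation}
If $\delta$ is small enough in terms of $N$ and the model, then $\fm\lesssim1+\sup_{t\le T}\rho_t(1)$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:zakai},
\begin{equation}\label{eq:duhamel}
\frac{d}{dr}\rho_r(\Theta_{rt}\phi)=\rho_r\big((\delta^{-1}\GF+\cA)\Theta_{rt}\phi\big).
\end{equation}
Integrate over $[s,t]$ with $t-s\le\delta$.
Lemma~\ref{lem:flow} gives
\[
|\rho_{st}(\phi)-\rho_s(M_i\phi)y^i_{st}|\lesssim\fm\,\eta^{-2}|t-s|^{2\kappa}|\phi|_2 .
\]
The same bound for $M_i\phi$ gives $|\rho_{st}(M_i\phi)|\lesssim\fm\,\eta^{-1}|t-s|^\kappa|\phi|_3$.
This proves the first claim, with $\rho^{(i)}=\rho(M_i\,\cdot)$.
If $\varphi$ is slow, then $\GF\Theta_{rt}\varphi=\GF(\Theta_{rt}\varphi-\varphi)$ is $O(|t-s|^\kappa|\varphi|_3)$ in $\cC^0$, and Eq.~\eqref{eq:short} follows.

For the last claim let $\phi_r=\Theta_{rt}\w$ for $r\in[s,t]$, so that $|\phi_r-\w|_2\lesssim\eta$.
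For small $\delta$, Eq.~\eqref{eq:lyap} gives $(\GF+\delta\cA)\phi_r\le C-\frac c2\phi_r$.
Eq.~\eqref{eq:duhamel} then implies
\[
\rho_t(\w)\le(1+C\eta)\,e^{-c(t-s)/(2\delta)}\rho_s(\w)+C\sup_r\rho_r(1).
\]
We iterate this in steps of length $\delta$, with $\delta$ so small that $(1+C\eta)e^{-c/2}\le e^{-c/4}$.
\end{proof}

\begin{lemma}\label{lem:corrector}
In $\cD_2$ we have $\|\Psi\|_\delta\lesssim\eta$, $\|\Sigma\|_\delta\lesssim\eta^2$ and $\sup|\dot\Lambda|\lesssim\eta^2/\delta$.
If $v$ is a Lipschitz path in $C^6_b(\R^m)$ and $0\le t-s\le\delta$, then
\begin{equation}\label{eq:remainder}
\Big|\int_s^t\rho_r\big((\cN_i\Sigma_r)v_r\big)\,dy^i_r\Big|\lesssim\fm\,\eta^3\,\|v\|_\delta ,
\end{equation}
where $\|v\|_\delta$ is taken in $C^6_b$.
\end{lemma}

\begin{proof}
We have $|y_{t,t+r\delta}|\lesssim\eta r^\kappa$ and $|\YY_{t,t+r\delta}|\lesssim\eta^2r^{2\kappa}$.
By Lemma~\ref{lem:semigroup} and Eqs.~\eqref{eq:Psiparts} and~\eqref{eq:Omega}, it follows that $\sup|\Psi|\lesssim\eta$, $\sup|\Omega|\lesssim\eta^2$ and $\sup|\dot\Lambda|\lesssim\eta^2/\delta$.
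Lemma~\ref{lem:calculus}(iii), applied to Eqs.~\eqref{eq:PsiUps} and~\eqref{eq:Omega}, gives first $\|\Psi\|_\delta\lesssim\eta$ and then $\|\Omega\|_\delta\lesssim\eta^2$.

Split the integral that defines $\Upsilon_t$ into the intervals $[t+l\delta,t+(l+1)\delta]$.
On the $l$-th interval, the path $u\mapsto S_{(u-t)/\delta}$ has $\|\cdot\|_\delta$-norm $O(e^{-cl})$ as an operator from $|\cdot|_{k'}$ to $|\cdot|_k$, for a suitable $k'$.
By Lemma~\ref{lem:calculus}(i) and (ii), that interval contributes $O(e^{-cl}\eta^2)$.
So $\sup|\Upsilon|\lesssim\eta^2$, and Eq.~\eqref{eq:PsiUps} with Lemma~\ref{lem:calculus}(iii) gives $\|\Upsilon\|_\delta\lesssim\eta^2$.
Since $\delta\le\eta^2$, we obtain $\|\Sigma\|_\delta\lesssim\eta^2$.

The operator $\cN_i\Sigma$ has order three, so $\|(\cN_i\Sigma)v\|_\delta\lesssim\eta^2\|v\|_\delta$ in $\cC^3$.
Eq.~\eqref{eq:remainder} now follows from Lemmas~\ref{lem:local} and~\ref{lem:calculus}.
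\end{proof}

\section{Main Analysis}\label{sec:main}

\subsection{A Deterministic Estimate of the Filter Error}

\begin{proposition}\label{prop:main}
Assume {\rm(H)}, and let $\cB$ be admissible.
Let $1\le q<1/(1-\kappa)$, and choose $k\ge9$ with $\kappa(1-2/k)+1/q>1$.
For $\by\in\mathscr{C}^\kappa$ with $\|\by\|_\kappa\le N$, define $\Lambda$ by Eq.~\eqref{eq:Lambda} and put
\[
\cE_t=\Lambda_t-\int_0^t\cB_s\,ds,\qquad\fe=\|\cE\|_{q\var},
\]
where the coefficients of $\cE$ are measured in $C^k_b$.
Then for all $\eps\in(0,1]$ and $\varphi\in C_b^\infty(\R^m)$,
\[
\sup_{t\le T}\big|\pi^{\eps,x}_t[\by](\varphi)-\pi^\cB_t[\by](\varphi)\big|\lesssim\big(\eps^{6\kappa-2}+\fe\big)|\varphi|_k .
\]
\end{proposition}

\begin{proof}
For fixed $\eps$, the filters are continuous in $\by$, and so is $\fe$ by Eq.~\eqref{eq:Omega}.
We may therefore take $y$ smooth.
The left side is at most $2|\varphi|_0$, so we may also assume that $\zeta+\fe$ is smaller than a constant of our choice.
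Define the continuous superadditive function
\[
\omega(s,t)=t-s+\fe^{-q}\|\cE\|^q_{q\var;[s,t]}\le T+1,
\]
omitting the last term if $\fe=0$.
Let $\fh$ be the smallest constant such that
$|\rho_{st}(\varphi)|\le\fh\,\omega(s,t)^\kappa|\varphi|_k$ for all $s\le t$ and all smooth slow $\varphi$.
It is finite because $y$ is smooth.
We estimate the error in terms of $\fm$ and $\fh$, and then show that the same estimate bounds these two quantities.

\emph{Step 1: interpolation.}
Mollify $\varphi$ at scale $l\le1$ by a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,k$.
The result satisfies $|\varphi-\varphi_l|_0\lesssim l^{k-2}|\varphi|_{k-2}$ and $|\varphi_l|_k\lesssim l^{-2}|\varphi|_{k-2}$.
The choice $l=(\omega(s,t)/(T+1))^{\kappa/k}$ gives
\begin{equation}\label{eq:interp}
|\rho_{st}(\varphi)|\lesssim(\fm+\fh)\,\omega(s,t)^{\kappa(1-2/k)}|\varphi|_{k-2}.
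\end{equation}

\emph{Step 2: the duality error.}
Let $v=v^{t,\varphi}$ with $|\varphi|_k\le1$.
Lemma~\ref{lem:identity} and Eq.~\eqref{eq:dual} give
\begin{align*}
\rho_t(\Phi_t\varphi)-\rho_s(\Phi_sv_s)
&=\int_s^t\rho_r(\dot\cE_rv_r)\,dr+\int_s^t\rho_r\big(\cA(\Phi_r-1)v_r-(\Phi_r-1)\cL_rv_r\big)\,dr\\
&\quad+\int_s^t\rho_r\big((\cN_i\Sigma_r)v_r\big)\,dy^i_r .
\end{align*}
By Lemma~\ref{lem:corrector}, $\Phi-1$ is $O(\eta)$ in $\cD_2$.
Removing $\Phi$ from the left side therefore costs $O(\fm\eta)$, and the second integral is $O(\fm\eta|t-s|)$.
Lemma~\ref{lem:dual} gives $\|v\|_\delta\lesssim|\varphi|_9$ in $C^6_b$.
Summing Eq.~\eqref{eq:remainder} over intervals of length at most $\delta$ shows that the third integral is $O(\fm\eta^3+\fm\zeta|t-s|)$.

The first integral is the limit of the Riemann sums of $A(r,u)=\rho_r(\cE_{ru}v_r)$.
For $r\le u\le u'$,
\[
A(r,u')-A(r,u)-A(u,u')=-\rho_{ru}(\cE_{uu'}v_u)-\rho_r(\cE_{uu'}v_{ru}).
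\]
The function $\cE_{uu'}v_u$ is slow, and its $C_b^{k-2}$ norm is $O(\fe\,\omega(u,u')^{1/q})$.
By Eq.~\eqref{eq:interp} and Lemma~\ref{lem:dual}, the right side is
\[
O\big((\fm+\fh)\,\fe\,\omega(r,u')^{\kappa(1-2/k)+1/q}\big).
\]
The exponent exceeds one.
Young's argument of successively removing partition points shows that the integral differs from $A(s,t)$ by a term of the same form on $[s,t]$.
Also $|A(s,t)|\lesssim\fm\,\fe\,\omega(s,t)^{1/q}$.
Altogether,
\begin{equation}\label{eq:key}
|\rho_t(\varphi)-\rho_s(v_s)|\lesssim\fm\big(\eta+\zeta|t-s|\big)+(\fm+\fh)\,\fe\,\omega(s,t)^{1/q}.
\end{equation}

\emph{Step 3: bounds on $\fh$ and $\fm$.}
Lemma~\ref{lem:dual} gives $|\rho_s(v_s-\varphi)|\lesssim\fm|t-s|^\kappa$.
If $t-s\ge\delta$, then $\eta\le|t-s|^\kappa$.
Since $1/q>\kappa$, Eq.~\eqref{eq:key} then yields $|\rho_{st}(\varphi)|\lesssim(\fm+\fh\fe)\,\omega(s,t)^\kappa$.
For $t-s\le\delta$ this follows from Eq.~\eqref{eq:short}.
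Thus $\fh\lesssim\fm+\fh\fe$, and so $\fh\lesssim\fm$ when $\fe$ is small.
With $s=0$, Eq.~\eqref{eq:key} becomes
\begin{equation}\label{eq:unnorm}
|\rho_t(\varphi)-\rho^\cB_t(\varphi)|\lesssim\fm\,(\zeta+\fe).
\end{equation}
Take $\varphi=1$.
Lemmas~\ref{lem:dual} and~\ref{lem:local} give $\fm\lesssim1+\fm(\zeta+\fe)$, and hence $\fm\lesssim1$ when $\zeta+\fe$ is small.
Finally,
\[
|\pi^{\eps,x}_t(\varphi)-\pi^\cB_t(\varphi)|\le\frac{|\rho_t(\varphi)-\rho^\cB_t(\varphi)|+|\varphi|_0\,|\rho_t(1)-\rho^\cB_t(1)|}{\rho^\cB_t(1)},
\]
and we conclude by Eq.~\eqref{eq:unnorm} and the lower bound in Lemma~\ref{lem:dual}.
\end{proof}

When $\cB_t=K_{ij}(0)\dot\Gamma^{ij}_t$, Lemma~\ref{lem:semigroup} gives $\cE=\int_0^\infty rK''_{ij}(r)(\Gamma^{r\delta}-\Gamma)^{ij}\,dr$.
The proposition then reads
\begin{equation}\label{eq:rate}
\sup_{t\le T}\big|\pi^{\eps,x}_t[\by](\varphi)-\pi^\Gamma_t[\by](\varphi)\big|
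\lesssim\Big(\eps^{6\kappa-2}+\int_0^\infty re^{-cr}\,\|\Gamma^{r\eps^2}(\by)-\Gamma\|_{q\var}\,dr\Big)|\varphi|_k .
\end{equation}

\begin{lemma}\label{lem:sufficient}
In Theorem~\ref{thm:path}, {\rm(c)} and \eqref{eq:A} together imply {\rm(a)}.
\end{lemma}

\begin{proof}
The path $\operatorname{Sym}\Gamma^u$ is increasing in the matrix order.
Its $1$-variation is therefore at most $\operatorname{tr}\Gamma^u_T$, which by (c) is bounded for small $u$.
For $u$ bounded away from zero we use
\begin{equation}\label{eq:trivial}
\|\Gamma^u\|_{1\var}\le T\,\|\by\|_\kappa^2\,u^{2\kappa-1}.
\end{equation}
With \eqref{eq:A}, this shows that $\sup_{u>0}\|\Gamma^u-\Gamma\|_{q_0\var}<\infty$.
Choose $q$ with $q_0<q<1/(1-\kappa)$.
The inequality $\|F\|_{q\var}^q\le(2\sup|F|)^{q-q_0}\|F\|_{q_0\var}^{q_0}$ and (c) give $\|\Gamma^u-\Gamma\|_{q\var}\to0$ as $u\downarrow0$.
Apply dominated convergence in Eq.~\eqref{eq:rate}.
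\end{proof}

\subsection{Test Models and Necessity}\label{sec:necessity}

For the converse we need models whose filter can be computed with no assumption on $\Gamma^u$.
Let $z\in\mathbb{T}$, $f=0$, $g=\sqrt2$ and $\mathsf{c}(z)=\sqrt2\cos z$.
Then $P\mathsf{c}=0$, $P\mathsf{c}^2=1$ and $S_r\mathsf{c}=e^{-r}\mathsf{c}$.
Identify $\R^4$ with the quaternions, with units $1,\mathbf{i},\mathbf{j},\mathbf{k}$.
Fix $\vartheta\in C_c^\infty(0,\infty)$ equal to one near $1$.
Given $\xi,\xi'\in\R^d$, put $J_l=\xi_l\mathbf{i}+\xi'_l\mathbf{j}$ and $\varsigma=|\xi|^2+|\xi'|^2$.
The model has $m=4$ and
\[
h=0,\qquad\alpha=\gamma=I/\sqrt2,\qquad
\sigma_l=\sqrt2\,\mathsf{c}(z)\vartheta(|x|)J_lx,\qquad b=-\varsigma\,\mathsf{c}(z)^2\vartheta(|x|)^2x,
\]
where $\sigma_l$ is the $l$-th column of $\sigma$.
It starts from $(x,z)=(1,0)$.
The $d^2$ \emph{test models} are those with $(\xi,\xi')$ equal to $(e_i,0)$, or to $(e_i+e_j,0)$ or $(e_i,e_j)$ with $i<j$.

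Define the Abel means $\widehat\Gamma^\delta=\int_0^\infty re^{-r}\,\Gamma^{r\delta}\,dr$.

\begin{lemma}\label{lem:test}
Statement {\rm(b)} of Theorem~\ref{thm:path} holds if and only if $\widehat\Gamma^\delta\to\Gamma$ uniformly on $[0,T]$ as $\delta\downarrow0$.
\end{lemma}

\begin{proof}
Let $L_l=\vartheta(|x|)(J_lx)\cdot\nabla_x$.
Since $J_lx\perp x$ and $\sum_lJ_l^2=-\varsigma$, we have
\[
M_l=\mathsf{c}L_l,\qquad\bM_l=0,\qquad\cA=\tfrac12\mathsf{c}^2L_lL_l,\qquad K_{ij}(r)=e^{-r}L_iL_j .
\]
These operators annihilate radial functions.
So the full and reduced unnormalized filters are probability measures carried by $|x|=1$, and $\fm=1$.
For a matrix path $G$ write $\mathcal{H}_t[G]=(\frac t2I+G_t)^{ij}L_iL_j$.
Then $P\cA+\dot\Lambda_t$ is the time derivative of $\mathcal{H}_t[\widehat\Gamma^\delta]$, and the generator of $\pi^\Gamma$ is that of $\mathcal{H}_t[\Gamma]$.

Let $\mathcal{V}$ be the finite dimensional space of polynomials of at most a given degree, restricted to the unit sphere, with the $L^2$ inner product.
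Let $R_1,R_2,R_3$ be the vector fields $\mathbf{i}x,\mathbf{j}x,\mathbf{k}x$ on the sphere.
They are skew-symmetric on $\mathcal{V}$, and $L_l=\xi_lR_1+\xi'_lR_2$.
All the correctors preserve $\mathcal{V}$ in the $x$-variable.
For smooth $y$, view $n_t=\rho_t(\Phi_t\,\cdot)$ as a linear form on $\mathcal{V}$, and write $\mathcal{H}=\mathcal{H}[\widehat\Gamma^\delta]$.
By Lemma~\ref{lem:corrector}, $n_t-\rho_t=O(\eta)$ and $\dot{\mathcal{H}}=O(\eta^2/\delta)$.
Lemma~\ref{lem:identity} with constant $v$, together with Eq.~\eqref{eq:remainder}, gives
\begin{equation}\label{eq:n}
n_{st}=\int_s^tn_r\dot{\mathcal{H}}_r\,dr+O(\eta^3)\qquad(0\le t-s\le\delta).
\end{equation}

\emph{Statement {\rm(b)} implies Abel convergence.}
Use the quaternion valued test function $\varphi(x)=\vartheta(|x|)x$.
On the sphere $L_iL_j\varphi=J_jJ_i\varphi$, so that $\mathcal{H}_t[G]\varphi=a_t[G]\varphi$ with
\[
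a_t[G]=-\tfrac{\varsigma t}2-\xi^*G_t\xi-\xi'^*G_t\xi'+\mathbf{k}\,\big(\xi'^*G_t\xi-\xi^*G_t\xi'\big).
\]
These numbers lie in the commutative field $\R+\mathbf{k}\R$.
Hence $\pi^\Gamma_t(\varphi)=\exp a_t[\Gamma]$.
With $a=a[\widehat\Gamma^\delta]$, Eq.~\eqref{eq:n} gives $n_t(\varphi)=e^{a_{st}}n_s(\varphi)+O(\eta^3)$.
We have $|e^{a_{st}}|\le1$, because $\operatorname{Sym}\widehat\Gamma^\delta$ is increasing.
Iteration yields
\begin{equation}\label{eq:explicit}
\sup_{t\le T}\big|\pi^{\eps,x}_t[\by](\varphi)-\exp a_t[\widehat\Gamma^\delta]\big|\lesssim\zeta ,
\end{equation}
and by continuity this holds for every $\by\in\mathscr{C}^\kappa$.
Under (b), $\exp(a[\widehat\Gamma^\delta]-a[\Gamma])\to1$ uniformly.
The exponent is continuous in $t$ and vanishes at $t=0$, so it tends to zero uniformly.
The models $(e_i,0)$ and $(e_i+e_j,0)$ now give convergence of $\operatorname{Sym}\widehat\Gamma^\delta$.
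The $\mathbf{k}$-components for the models $(e_i,e_j)$ give convergence of $\operatorname{Anti}\widehat\Gamma^\delta$.

\emph{Abel convergence implies {\rm(b)}.}
The commutator $[R_1,R_2]$ is a multiple of $R_3$.
So $\mathcal{H}=\mathcal{H}^s+\beta R_3$, where $\mathcal{H}^s=\mathcal{H}[\operatorname{Sym}\widehat\Gamma^\delta]$ and $\beta$ is a real path that depends linearly on $\operatorname{Anti}\widehat\Gamma^\delta$.
Put $\tilde n_t=n_te^{-\beta_tR_3}$.
On an interval of length $\delta$, the variation of $\beta$ is $O(\eta^2)$.
Integrating by parts on each such interval and summing, we obtain from Eq.~\eqref{eq:n}
\[
\tilde n_t=\tilde n_0+\int_0^t\tilde n_r\,e^{\beta_rR_3}\,d\mathcal{H}^s_r\,e^{-\beta_rR_3}+O(\zeta).
\]
Replacing $n$ by $\rho$ costs another $O(\zeta)$.
In that form the identity extends by continuity to every $\by\in\mathscr{C}^\kappa$.
The paths $\beta$ and $\mathcal{H}^s$ converge uniformly to their counterparts for $\Gamma$.
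By monotonicity of $\operatorname{Sym}\widehat\Gamma^\delta$, the $1$-variation of $\mathcal{H}^s$ stays bounded.
So the driver $\int e^{\beta R_3}\,d\mathcal{H}^s\,e^{-\beta R_3}$ of this linear equation converges uniformly, with bounded $1$-variation.
Subtract the limiting equation, whose solution is $C^1$, and apply Gr\"onwall's lemma.
This gives $\pi^{\eps,x}\to\pi^\Gamma$ on $\mathcal{V}$, uniformly in time.
Polynomials are dense in the continuous functions on the sphere, so (b) follows.
\end{proof}

\begin{lemma}\label{lem:tauber}
Let $\by\in\mathscr{C}^\kappa$ and let $\Gamma$ be continuous.
Then $\widehat\Gamma^\delta\to\Gamma$ uniformly on $[0,T]$ if and only if $\Gamma^\delta\to\Gamma$ uniformly on $[0,T]$.
\end{lemma}

\begin{proof}
If $\Gamma^\delta\to\Gamma$, use Eq.~\eqref{eq:trivial} and dominated convergence.
Conversely, assume that $\widehat\Gamma^\delta\to\Gamma$.
For $t\le T$, let $(y^t,\YY^t)$ be $\by$ frozen outside $[0,t]$, and put
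\[
F(u)=\int_\R\YY^t_{s,s+u}\,ds,\qquad D(u)=2\operatorname{tr}F(u)=\int_\R|y^t_{s,s+u}|^2\,ds,\qquad F_\delta(r)=\frac{F(r\delta)}\delta .
\]
The constants in this proof may depend on $\by$, but not on $t$.
We have $|F(u)-u\Gamma^u_t|\le Cu^{1+2\kappa}$, and therefore
\begin{equation}\label{eq:abel}
\int_0^\infty e^{-r}F_\delta(r)\,dr\to\Gamma_t\qquad\text{uniformly in }t.
\end{equation}
It suffices to prove that $F_\delta(1)\to\Gamma_t$ uniformly in $t$.

First we bound $D$.
Averaging the inequality $D(\delta)\le2D(u)+2D(\delta-u)$ over $u\in[0,\delta]$ gives
\[
D(\delta)\le4\int_0^1D(r\delta)\,dr\le4e\int_0^\infty e^{-r}D(r\delta)\,dr\le C\delta
\]
for small $\delta$, by Eq.~\eqref{eq:abel}.
Since also $D(u)+|F(u)|\le C(T+u)$, we have $D(u)\le Cu$ for all $u$.
Chen's relation and the Cauchy--Schwarz inequality give $|F(u+u')-F(u)-F(u')|\le\sqrt{D(u)D(u')}$.
Thus
\begin{equation}\label{eq:additive}
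|F_\delta(r+r')-F_\delta(r)-F_\delta(r')|\le C_1\sqrt{rr'} .
\end{equation}

Next we bound $F$, whose antisymmetric part has no sign.
The continuous function $G(r)=F_\delta(r)-rF_\delta(1)$ also satisfies Eq.~\eqref{eq:additive}, and $G(1)=0$.
Hence $|G(r+1)-G(r)|\le C_1\sqrt r$.
Let $G_*=\max_{[0,1]}|G|$.
For $r\le1$,
\[
2|G(r)|\le|G(2r)|+C_1\le G_*+2C_1 .
\]
So $G_*\le2C_1$, and then $|G(r)|\le C(1+r)^{3/2}$ for all $r$.
Integrating $G$ against $e^{-r}$ and using Eq.~\eqref{eq:abel} shows that $F_\delta(1)$ is bounded for small $\delta$.
Therefore $|F(u)|\le Cu$ for all $u$, that is, $|F_\delta(r)|\le Cr$.

By Eq.~\eqref{eq:additive}, the functions $F_\delta$ are now locally equicontinuous, uniformly in $t$.
Take $\delta_n\to0$ and $t_n\to t$, and let $F_*$ be a locally uniform limit along a subsequence.
For $p>0$, Eq.~\eqref{eq:abel} gives
\[
\int_0^\infty e^{-pr}F_*(r)\,dr=\lim_n\,p^{-2}\int_0^\infty e^{-r}F_{\delta_n/p}(r)\,dr=p^{-2}\,\Gamma_t .
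\]
Uniqueness of the Laplace transform yields $F_*(r)=r\Gamma_t$.
Taking $r=1$ completes the proof.
\end{proof}

\subsection{Almost Sure Convergence}\label{sec:as}

We begin with a moment bound.
Suppose that $Q_r$ is centered, bounded in $L^p$ for some $p\ge2$, and determined by the increments of $B$ in $[r-l,r+l]$.
Cut $[s,t]$ into blocks of length $2l$, and apply the Marcinkiewicz--Zygmund inequality to the even and the odd blocks separately.
For $\theta\in[1/2,1]$ this gives
\begin{equation}\label{eq:MZ}
\Big\|\int_s^tQ_r\,dr\Big\|_{L^p}\lesssim\min\big(t-s,\sqrt{l(t-s)}\big)\le l^{1-\theta}(t-s)^\theta .
\end{equation}

We also record two deterministic facts about $\Gamma^u$ for $u\le1$.
Adding a path with Lipschitz constant $L$ to $y$ changes $\YY_{s,s+u}$ by $O(u^{1+\kappa})$, and so changes $\Gamma^u$ by $O(u^\kappa)$ in $1$-variation.
Freezing a rough path at time $T$ affects the integrand of $\Gamma^u$ only on $[T-u,T]$, and so changes $\Gamma^u$ by $O(u^{2\kappa})$ in $1$-variation.
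In both cases the constant is polynomial in $L$ and the rough path norm.

\begin{proof}[Proof of Theorem~\ref{thm:as}]
Fix rational numbers $\kappa\in(1/3,1/2)$ and $\theta\in(1-\kappa,2\kappa)$.
Consider $\mathbf{B}$ on $[0,T+1]$ without freezing, and set
\[
G^u_{st}=\frac1u\int_s^t\Big(\BB_{r,r+u}-\frac u2I\Big)dr .
\]
We claim that almost surely, for a finite random constant $C$,
\begin{equation}\label{eq:claim}
|G^u_{st}|\le Cu^{2\kappa-\theta}(t-s)^\theta\qquad\text{for all }u\in(0,1],\ 0\le s\le t\le T .
\end{equation}
The pathwise bound $|G^u_{st}|\le Cu^{2\kappa-1}(t-s)$ proves this when $t-s\le u$, and also when $u$ is bounded away from zero.

For the other cases, consider the $O(2^{27j})$ triples $(u,s,t)$ in $2^{-9j}\mathbb{Z}^3$ with $u\in[2^{-j-1},2^{-j}]$.
By Eq.~\eqref{eq:MZ}, each violates Eq.~\eqref{eq:claim} with $C=1$ with probability $O(2^{-jp(1-2\kappa)})$.
For large $p$, the Borel--Cantelli lemma leaves only finitely many $j$ with a violation.
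Now take any $u\in[2^{-j-1},2^{-j}]$ and $t-s>u$.
The function $\BB$ is $\kappa$-H\"older in each variable.
Rounding $(u,s,t)$ to the grid therefore changes $G^u_{st}$ by at most
\[
Cu^{-2}2^{-9j\kappa}\le Cu\le Cu^{2\kappa-\theta}(t-s)^\theta .
\]
This proves Eq.~\eqref{eq:claim}.

Let $q=1/\theta<1/(1-\kappa)$.
The drift of $\mathbf{Y}^\eps$ has Lipschitz constant at most $\sup|h|$.
On the event just constructed, it follows that $\sup_\eps\|\mathbf{Y}^\eps\|_\kappa<\infty$.
Eq.~\eqref{eq:claim}, the two deterministic facts, and Eq.~\eqref{eq:trivial} for $u>1$ give
\[
\sup_{\eps\in(0,1]}\big\|\Gamma^u(\mathbf{Y}^\eps)-\tfrac t2I\big\|_{q\var}\le Cu^{2\kappa-\theta}\qquad\text{for all }u>0 .
\]
By Eq.~\eqref{eq:rate}, the error is at most $C(\eps^{6\kappa-2}+\eps^{4\kappa-2\theta})|\varphi|_k$.
Both exponents tend to one as $\kappa$ and $\theta$ tend to $1/2$.
Intersecting the events over all rational pairs completes the proof.
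\end{proof}

\subsection{Interpolated Observations}\label{sec:sample}

\begin{proof}[Proof of Theorem~\ref{thm:sample} and of part {\rm(iii)} of the main result]
For $\tau<\infty$, the principal part of $\cB^\tau$ at $p\in\R^m$ is
$\frac12\sum_i\operatorname{Var}\int_0^1(\alpha\sigma^*p)_i(x,Z^x_{\tau s})\,ds$,
where $Z^x$ is the stationary frozen fast process.
So $\cB^\tau$ is admissible.

Take $\kappa=2/5$ and $q=3/2$.
Let $\mathbf{B}^\Delta=(B^\Delta,\BB^\Delta)$ be the lift of the interpolation of $B$, at first without freezing.
We use three standard facts \cite[Section 13.3]{FV10}: $\|\BB^\Delta_{s,s+u}\|_{L^p}\lesssim u$ uniformly in $\Delta$; all moments of $\|\mathbf{B}^\Delta\|_\kappa$ are bounded uniformly in $\Delta$; and $\mathbf{B}^\Delta\to\mathbf{B}$ in probability.

The covariance of $\dot B^\Delta_r$ and $\dot B^\Delta_{r'}$ is $I/\Delta$ if $r$ and $r'$ lie in the same grid cell, and zero otherwise.
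Hence $\mathbb{E}\,\BB^\Delta_{s,s+u}$ is $\Delta$-periodic in $s$, and its average over a period is $\mathsf{v}(u)I$, where
\[
\mathsf{v}(u)=\int_0^u(u-r)\,\frac1\Delta\Big(1-\frac r\Delta\Big)_+dr .
\]
Consider the increment of $\Gamma^u_t(\mathbf{B}^\Delta)-t\,u^{-1}\mathsf{v}(u)I$ over $[s,t]$.
Its mean is $O(\min(t-s,\Delta))$.
Its centered part is bounded by Eq.~\eqref{eq:MZ}, with $l=u+\Delta$ and $\theta=3/4$.
Since $1/q<3/4$, Kolmogorov's criterion bounds the expected $q$-variation by $C(u+\Delta)^{1/4}$.
The path $Y^{\eps,\Delta}-B^\Delta$ has Lipschitz constant at most $\sup|h|$.
The two deterministic facts of Section~\ref{sec:as}, and Eq.~\eqref{eq:trivial} for $u>1$, therefore give
\[
\mathbb{E}\,\big\|\Gamma^u(Y^{\eps,\Delta})-t\,u^{-1}\mathsf{v}(u)I\big\|_{q\var}\lesssim(u+\Delta)^{1/4}\qquad\text{for all }u>0 .
\]
Since $\mathsf{v}(0)=\mathsf{v}'(0)=0$, two integrations by parts yield
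\[
\frac1\delta\int_0^\infty K''_{ii}(r)\,\mathsf{v}(r\delta)\,dr=\delta\int_0^\infty K_{ii}(r)\,\mathsf{v}''(r\delta)\,dr=\cB^{\Delta/\delta}.
\]
Thus $\mathbb{E}\|\Lambda-t\,\cB^{\Delta/\delta}\|_{q\var}\lesssim(\delta+\Delta)^{1/4}$.
By dominated convergence $\cB^{\Delta/\delta}\to\cB^\tau$.
The rough path norms of $Y^{\eps,\Delta}$ are tight, so Proposition~\ref{prop:main} shows that $\pi^{\eps,x}[Y^{\eps,\Delta}]-\pi^{\cB^\tau}[Y^{\eps,\Delta}]\to0$ in probability.

The drifts of $Y^{\eps,\Delta}$ and $Y^\eps$ are uniformly Lipschitz and differ by $O(\Delta)$.
So the uniform distance between the two lifts tends to zero in probability.
Closed balls in $\mathscr{C}^\kappa$ are compact for uniform convergence, so by Lemma~\ref{lem:dual} the filter $\pi^{\cB^\tau}$ is uniformly continuous on them.
We may therefore replace $\pi^{\cB^\tau}[Y^{\eps,\Delta}]$ by $\pi^{\cB^\tau}[\mathbf{Y}^\eps]$, which proves the stated convergence.

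If $\tau=0$, then $\cB^\tau=\frac12K_{ii}(0)$ and $\pi^{\cB^\tau}=\pi^0$.
If $\tau>0$, take the test model $(e_1,0)$ and the function $\varphi$ of Lemma~\ref{lem:test}.
For every observation path, $\pi^0_t(\varphi)=e^{-t}$, whereas
\[
\pi^{\cB^\tau}_t(\varphi)=\exp\Big(-\frac t2-t\int_0^1(1-s)e^{-\tau s}\,ds\Big)>e^{-t}\qquad(t>0).
\]
Here the integral is zero when $\tau=\infty$.
This completes the proof of Theorem~\ref{thm:sample}.
The proof applies along any sequence $\eps_n\to0$ on which $\Delta/\eps^2$ converges in $[0,\infty]$.
Passing to such subsequences and using Theorem~\ref{thm:as}, we obtain part (iii) of the main result.
\end{proof}

\begin{thebibliography}{CDFO13}
\small
\bibitem[BB86]{BB86} A. Bensoussan and G. L. Blankenship. Nonlinear filtering with homogenization. \emph{Stochastics} 17 (1986).
\bibitem[BFLZ25]{BFLZ25} F. Bugini, P. K. Friz, K. L\^e and H. Zhang. Rough stochastic filtering. arXiv:2509.11825.
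\bibitem[BNP20]{BNP20} R. Beeson, N. S. Namachchivaya and N. Perkowski. Quantitative convergence of the filter solution for multiple timescale nonlinear systems with coarse-grain correlated noise. arXiv:2011.12801.
\bibitem[BNP22]{BNP22} R. Beeson, N. S. Namachchivaya and N. Perkowski. Approximation of the filter equation for multiple timescale, correlated, nonlinear systems. \emph{SIAM J. Math. Anal.} 54 (2022), 3054--3090.
\bibitem[CDFO13]{CDFO13} D. Crisan, J. Diehl, P. K. Friz and H. Oberhauser. Robust filtering: correlated noise and multidimensional observation. \emph{Ann. Appl. Probab.} 23 (2013), 2139--2160.
\bibitem[Cla78]{Cla78} J. M. C. Clark. The design of robust approximations to the stochastic differential equations of nonlinear filtering. In \emph{Communication Systems and Random Process Theory}, 1978, 721--734.
\bibitem[CNNR21]{CNNR21} M. Coghi, T. Nilssen, N. N\"usken and S. Reich. Rough McKean--Vlasov dynamics for robust ensemble Kalman filtering. arXiv:2107.06621.
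\bibitem[FH20]{FH20} P. K. Friz and M. Hairer. \emph{A Course on Rough Paths}. Second edition, Springer, 2020.
\bibitem[FV10]{FV10} P. K. Friz and N. B. Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.
\bibitem[Gub04]{Gub04} M. Gubinelli. Controlling rough paths. \emph{J. Funct. Anal.} 216 (2004), 86--140.
\bibitem[HL20]{HL20} M. Hairer and X.-M. Li. Averaging dynamics driven by fractional Brownian motion. \emph{Ann. Probab.} 48 (2020).
\bibitem[HL22]{HL22} M. Hairer and X.-M. Li. Generating diffusions with fractional Brownian motion. \emph{Comm. Math. Phys.} 396 (2022). arXiv:2109.06948.
\bibitem[HM11]{HM11} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011.
\bibitem[Ich04]{Ich04} N. Ichihara. Homogenization problem for stochastic partial differential equations of Zakai type. \emph{Stoch. Stoch. Rep.} 76 (2004).
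\bibitem[INPY13]{INPY13} P. Imkeller, N. S. Namachchivaya, N. Perkowski and H. C. Yeong. Dimensional reduction in nonlinear filtering: a homogenization approach. \emph{Ann. Appl. Probab.} 23 (2013), 2290--2326.
\bibitem[KKM15]{KKM15} A. Korepanov, Z. Kosloff and I. Melbourne. Averaging and rates of averaging for uniform families of deterministic fast-slow skew product systems. arXiv:1509.06772.
\bibitem[Kus90]{Kus90} H. J. Kushner. \emph{Weak Convergence Methods and Singularly Perturbed Stochastic Control and Filtering Problems}. Birkh\"auser, 1990.
\bibitem[Par80]{Par80} E. Pardoux. Stochastic partial differential equations and filtering of diffusion processes. \emph{Stochastics} 3 (1980), 127--167.
\bibitem[PHSX23]{PHSX23} B. Pei, R. Hesse, B. Schmalfuss and Y. Xu. Almost sure averaging for fast-slow stochastic differential equations via controlled rough path. arXiv:2307.13191.
\bibitem[PP16]{PP16} N. Perkowski and D. J. Pr\"omel. Pathwise stochastic integrals for model free finance. \emph{Bernoulli} 22 (2016).
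\bibitem[PS07]{PS07} G. A. Pavliotis and A. M. Stuart. Parameter estimation for multiscale diffusions. \emph{J. Stat. Phys.} 127 (2007).
\bibitem[Qia23]{Qia23} H. Qiao. Convergence of nonlinear filtering for multiscale systems with correlated L\'evy noises. \emph{Stoch. Dyn.} 23 (2023).
\bibitem[RV95]{RV95} F. Russo and P. Vallois. The generalized covariation process and It\^o formula. \emph{Stochastic Process. Appl.} 59 (1995), 81--104.
\bibitem[SV79]{SV79} D. W. Stroock and S. R. S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.
\end{thebibliography}

\end{document}
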